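# EXACTLY THREE POWER-LAW EXPONENTS IN (0,1) FOR SPECIES SAMPLING PRIORS WITH PFAFFIAN FINITE-DIMENSIONAL DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet and normalized inverse Gaussian processes can be defined by writing down a consistent family of densities on the simplex. We determine which power laws are available to priors defined in this way. Consider any species sampling prior with diffuse base measure whose number of clusters in a sample of size $N$ grows almost surely like $N^\sigma$, $0<\sigma<1$, up to a slowly varying factor and a positive random constant. Suppose that, for one $n\ge7$, its densities on partitions with $n$ cells are Pfaffian functions of bounded complexity. This allows exponentials, logarithms, indefinite integrals, and modified Bessel and Airy functions. We prove that $\sigma$ must be $1/3$, $1/2$ or $2/3$, and that $\sigma=1/2$ if the formula uses only arithmetic operations, real exponentials and integration. No independence, stick-breaking or Gibbs structure is assumed. Conversely, each of the three exponents is attained by a class of priors with explicit densities that is weakly dense among all species sampling priors with the same base measure.

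**Key words:** Additive distributions on the simplex; Bayesian nonparametrics; Differential Galois theory; Normalized inverse Gaussian process; Number of clusters; Pfaffian functions.

## 1. INTRODUCTION.

Ferguson (1973) defined the Dirichlet process by assigning a density to the cell probabilities of every finite partition. This works because the Dirichlet family is additive: merging two cells amounts to adding their parameters. Lijoi, Mena and Prünster (2005) followed the same route to the normalized inverse Gaussian (N-IG) process, whose densities involve a Bessel function. Much of its appeal in mixture modelling comes from its clustering behavior. A sample of size $N$ contains a number of clusters of order $N^{1/2}$, against $\log N$ for the Dirichlet process.

Every growth rate $N^\sigma$, $0<\sigma<1$, can be obtained by other constructions, such as Pitman–Yor, normalized generalized gamma and other Gibbs-type priors (De Blasi et al., 2015). Explicit finite-dimensional distributions have remained rare. Carlton (2002) found those of the Pitman–Yor process, again for $\sigma=1/2$. Lijoi, Prünster and Zhang (2026, Section 2.3) list the few known additive families and state as an open problem the identification of a broad class of them, or at least of new examples.

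It is natural to hope for an explicit family with an adjustable exponent $\sigma$. The lack of a simple formula for the stable density does not rule this out. A prior need not come from normalization, and mixing can remove special functions altogether: on two cells the normalized $\sigma$-stable process has an elementary density for every $\sigma$ (Lamperti, 1958).

We settle the question for Pfaffian formulas, a class that contains the Dirichlet, N-IG and Carlton densities. We first give, by a short construction, dense classes of explicit additive families with growth rates $\log N$, $N^{1/3}$, $N^{1/2}$ and $N^{2/3}$. Our main result is that no other exponent in $(0,1)$ is possible, however the prior is built.

Section 2 contains the definitions and Section 3 the construction. Section 4 states the main theorem and derives it from five propositions. Section 5 discusses its scope. The propositions are proved in the Appendix.

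## 2. ADDITIVE FAMILIES AND EXPLICIT DENSITIES.

**2.1. Additive families.** Fix $a>0$. An *additive family* assigns a law on the simplex to each vector $(\alpha_1,\dots,\alpha_n)$ of positive numbers with sum $a$, in such a way that permuting or adding coordinates corresponds to permuting or adding parameters. Let $P_0$ be a diffuse probability measure on $\mathbb R$. Taking $\alpha_i=aP_0(B_i)$ for each partition $B_1,\dots,B_n$ defines a random probability measure. By the representation of symmetric random measures (Kallenberg, 2005, Chapter 1), one obtains exactly the *species sampling priors*

$$\tilde P=\sum_i p_i\delta_{\xi_i}+\Big(1-\sum_i p_i\Big)P_0 .$$

Here the $\xi_i$ are i.i.d. from $P_0$ and independent of the weights $(p_i)$, whose law is arbitrary.

Let $K_N$ be the number of distinct values in a sample of size $N$ from $\tilde P$. The prior has a *power law with exponent* $\sigma\in(0,1)$ if

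$$\frac{K_N}{N^\sigma\ell(N)}\to S\quad\text{a.s.}\tag{1}$$

for a deterministic slowly varying function $\ell$ and a random variable $0<S<\infty$.

**2.2. Pfaffian densities.** We use the notion of Khovanskii (1991). A function $f$ on a connected open subset of $\mathbb R^k$ is *Pfaffian of complexity at most $L$* if there are real analytic functions $h_1,\dots,h_e$ on this set, $e\le L$, such that

- each partial derivative of $h_l$ is a polynomial of degree at most $L$ in $x,h_1,\dots,h_l$;
- $f$ is a polynomial of degree at most $L$ in $x,h_1,\dots,h_e$.

The coefficients are arbitrary real numbers. We call $f$ *Liouvillian* if, in addition, each $h_l$ either appears at most linearly in the polynomials giving its derivatives, or is the reciprocal of a polynomial of degree at most $L$ in $x,h_1,\dots,h_{l-1}$.

Both classes are closed under arithmetic operations, composition and taking primitives, with control of the complexity. Exponentials, logarithms, real powers, the arctangent, and the error and incomplete gamma functions are Liouvillian. A zero-free solution of a second-order linear equation $y''=uy'+vy$ with Pfaffian coefficients is Pfaffian, because $y'/y$ solves a Riccati equation. This covers the modified Bessel function of the third kind and the Airy function $\mathrm{Ai}$ on $(0,\infty)$.

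We say that $\tilde P$ *has Pfaffian densities on $n$ cells* if there is an $L$ such that, for every partition into $n$ sets of positive $P_0$-measure, $(\tilde P(B_1),\dots,\tilde P(B_{n-1}))$ has a density that is Pfaffian of complexity at most $L$ on the open simplex. Liouvillian densities are defined likewise. The constants in the formula may depend on $\alpha_1,\dots,\alpha_n$ in any way. For every $n$, the Dirichlet and Carlton densities are Liouvillian and the N-IG densities are Pfaffian.

## 3. A BROAD CLASS OF ADDITIVE FAMILIES.

For $0<\sigma<1$ put $\tau=1-\sigma$ and consider the entire function

$$W(z)=\frac1\pi\sum_{l\ge1}\frac{\Gamma(1+l\sigma)}{l!}\sin(\pi l\tau)\,z^l .\tag{2}$$

Then $g_\alpha(x)=W(\alpha x^{-\sigma})/x$ is the positive stable density with Laplace transform $\exp(-\alpha t^\sigma)$. The following cases are classical (Mainardi, 2010, Appendix F):

$$\begin{aligned}
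\sigma=1/3:&\quad W(3^{1/3}y)=y\,\mathrm{Ai}(y),\\
\sigma=1/2:&\quad W(2y)=\pi^{-1/2}\,y\,e^{-y^2},\\
\sigma=2/3:&\quad W(3^{2/3}y)=2y\,\{y\,\mathrm{Ai}(y^2)-\mathrm{Ai}'(y^2)\}\,e^{-2y^3/3}.
\end{aligned}\tag{3}$$

For $\sigma=0$ set $g_\alpha(x)=x^{\alpha-1}/\Gamma(\alpha)$. Let $I^s$ denote $s$-fold integration from $0$. Given $m\ge0$ and positive integers $b=(b_1,\dots,b_m)$ with sum $|b|$, define

$$f_b(w;\alpha)=\frac1{(I^{|b|}g_a)(1)}\sum_{l\in\{1,\dots,n\}^m}\ \prod_{j=1}^m\frac{\alpha_{l_j}}a\ \prod_{i=1}^n\big(I^{s_i(l)}g_{\alpha_i}\big)(w_i),\qquad s_i(l)=\sum_{j:\,l_j=i}b_j .\tag{4}$$

**Proposition 1.** *Fix $a$, $P_0$ and $\sigma\in\{0,1/3,1/2,2/3\}$, and consider the finite mixtures over $b$ of the densities (4).*

*(i) Each is an additive family. For every $n$ its densities are Pfaffian, and they are Liouvillian if $\sigma\in\{0,1/2\}$.*

*(ii) Almost surely $K_N\sim aN^\sigma$ if $\sigma>0$, and $K_N\sim a\log N$ if $\sigma=0$.*

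*(iii) The corresponding priors are weakly dense among all species sampling priors with base measure $P_0$.*

For example, taking $m=0$ and $\sigma=1/3$ and rescaling the parameters gives the additive family

$$f(w;\alpha)=\frac{1}{a\,\mathrm{Ai}(a)}\prod_{i=1}^n\alpha_i\,w_i^{-4/3}\,\mathrm{Ai}\big(\alpha_iw_i^{-1/3}\big).$$

The ingredients of (4) are known. For $m=0$ and $\sigma>0$ the prior is the conditioned stable model of Pitman (2003), and for $\sigma=1/2$ its density is a simplex distribution of Barndorff-Nielsen and Jørgensen (1991). For $\sigma=0$ one obtains mixtures of Dirichlet processes (Antoniak, 1974), and (iii) follows the idea of Dalal and Hall (1980).

## 4. THE ADMISSIBLE POWER LAWS.

**4.1. The main result.** Although explicit priors are dense, they realize very few exponents.

**Theorem.** *Let $\tilde P$ be a species sampling prior with a power law (1) of exponent $\sigma\in(0,1)$. Suppose that it has Pfaffian densities on $n$ cells for some $n\ge7$. Then*

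$$\sigma\in\{1/3,\ 1/2,\ 2/3\}.$$

*If $\sigma\neq1/2$, all negative moments of $S$ are finite. If the densities are Liouvillian, then $\sigma=1/2$.*

By Proposition 1, both lists of exponents are exact.

**4.2. Reduction to two special functions.** Put $k=n-1$. Let $\mathcal C_L$ be the set of continuous functions on $(0,\infty)^k$ that, on every open box with compact closure in $(0,\infty)^k$, are vague limits of nonnegative Pfaffian functions of complexity at most $L$. Let $\mathcal C=\bigcup_L\mathcal C_L$. Define $\mathcal C^0$ in the same way with Liouvillian functions.

Each $\mathcal C_L$ is stable under positive multiples, under substitutions $x_i\mapsto u_i+v_ix_i$ with $u_i\ge0$ and $v_i>0$, and under locally bounded pointwise convergence to a continuous limit. The class $\mathcal C$ is also stable under power substitutions and multiplication by real powers of the coordinates. The Liouvillian classes have the same properties.

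The first step magnifies the densities near a vertex of the simplex. Write $\eta(x)=W(x^\tau)$.

**Proposition 2.** *Under the assumptions of the Theorem, the function*

$$\Psi(x)=E\prod_{i=1}^k\eta(S^{1/\tau}x_i)$$

*belongs to $\mathcal C$. It belongs to $\mathcal C^0$ if the densities are Liouvillian.*

Next we identify what survives of a formula in the limit. A differential field containing $\mathbb C(z)=\mathbb C(z_1,\dots,z_k)$ is *1-reducible* if it is contained in the last term of a chain

$$\mathbb C(z)=T_0\subset T_1\subset\dots\subset T_s,\qquad \operatorname{tr.deg}(T_l/T_{l-1})\le1,\tag{5}$$

of fields equipped with commuting extensions of the derivations $\partial_i=\partial/\partial z_i$. New constants are allowed. In one variable, the field is *solvable by quadratures* if one can also take each $T_l$ algebraic over some $T_{l-1}(y)$, where $y'=uy+v$ and $u,v\in T_{l-1}$. An analytic function has either property if the differential field it generates over $\mathbb C(z)$ does.

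**Proposition 3.** *Let $F\in\mathcal C_L$ be positive and real analytic.*

*(i) For $x>1$, $t>0$ and $x'\in(0,\infty)^{k-1}$, the number of sign changes of $R\mapsto F(xR,x')-tF(R,x')$ is bounded in terms of $L$ alone.*

*(ii) $F$ is 1-reducible.*

*(iii) If $F\in\mathcal C^0$ and $F$ depends on one coordinate only, then $F$ is solvable by quadratures.*

Part (i) allows us to eliminate the unknown law of $S$.

**Proposition 4.** *If $\Psi\in\mathcal C$, at least one of the following holds.*

*(a) For some $c\ge0$, the class $\mathcal C$ contains*

$$G(z)=\int_0^\infty\zeta^{c-1}\prod_{i=1}^kW(\zeta^\tau z_i)\,d\zeta .\tag{6}$$

*(b) All negative moments of $S$ are finite, and the function $W(z_1)$ belongs to $\mathcal C$. It belongs to $\mathcal C^0$ if $\Psi$ does.*

**Proposition 5.** *If $k\ge6$, $c\ge0$ and $\sigma\ne1/2$, then $G$ is not 1-reducible.*

**Proposition 6.** *If $W$ is 1-reducible, then $\sigma\in\{1/3,1/2,2/3\}$. If $W$ is solvable by quadratures, then $\sigma=1/2$.*

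*Proof of the Theorem.* Let $\sigma\ne1/2$. By Proposition 2, one of the alternatives of Proposition 4 holds. Propositions 3 and 5 exclude (a). Hence (b) holds. By Proposition 3, $W$ is 1-reducible, the other coordinates being treated as new constants, and in the Liouvillian case it is solvable by quadratures. Proposition 6 concludes the proof. ∎

**4.3. Relation to other priors and to earlier methods.** Condition (1) holds for Gibbs-type priors with parameter $\sigma\in(0,1)$, and for homogeneous normalized random measures whose Lévy tail varies regularly at zero with index $-\sigma$ (Pitman, 2003; Gnedin, Hansen and Pitman, 2007). The Theorem applies to all of them, and to any prior that is absolutely continuous with respect to one of them and is a species sampling prior. For the Pitman–Yor process, the density of $S$ behaves like a power at zero, so the exponents $1/3$ and $2/3$ are excluded as well.

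Several ideas in the proofs come from other fields. That limits of tame families remain tame is a principle of real geometry (Lion and Speissegger, 2004), and the counting of cubes in A.3 is Vitushkin's (see Yomdin and Comte, 2004). The special role of $\mathfrak{sl}_2$ goes back to Singer (1985), and chains such as (5) were used by Freitag (2021) to show that a function is not Pfaffian. Formula (13) below has the shape of the Picard–Lefschetz formulas of Pham (1965). The argument with reflections is in the spirit of Beukers and Heckman (1989).

## 5. CONCLUDING REMARKS.

The exponent $1/2$ of the N-IG process is the only one in $(0,1)$ that Ferguson's construction can reach with Liouvillian densities. Admitting all Pfaffian functions adds exactly two more.

The choice of function class matters. Formula (4) is additive for every $\sigma$, and for rational $\sigma$ it can be written with generalized hypergeometric functions of higher order. Some lower bound on the number of cells is also necessary, by Lamperti's formula, but we do not claim that seven is the best one. Finally, the Theorem classifies exponents rather than priors, and it makes no assertion when (1) fails.

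## APPENDIX: PROOFS

We repeatedly use the representation of Kanter (1975). Let

$$A=\frac{\sin(\sigma\varphi)^{\sigma/\tau}\sin(\tau\varphi)}{\sin(\varphi)^{1/\tau}},$$

with $\varphi$ uniform on $(0,\pi)$. As a function of $\varphi$, this is even and analytic, has positive second derivative at $0$, and increases strictly from $A_0=\tau\sigma^{\sigma/\tau}$ to infinity. If $T$ has Laplace transform $e^{-t^\sigma}$, then $T^{-\sigma/\tau}$ has density $E[Ae^{-Ax}]$. Equivalently,

$$\eta(x)=\frac\sigma\tau\,x\,E[Ae^{-Ax}],\qquad\operatorname{Re}x>0.\tag{7}$$

On $(0,\infty)$, it follows from (2) and (7) that $\eta>0$, that $\eta(x)/x$ decreases, and that

$$\eta(x)\sim W'(0)x^\tau\ \ (x\to0),\qquad\eta(x)\le Cx^\tau,\qquad\eta(2x)\le2e^{-A_0x}\eta(x).\tag{8}$$

We also put $\omega=e^{2\pi i\tau}$ and

$$J(z)=\int_0^\infty e^{-t+zt^\sigma}dt,\qquad\text{so that}\qquad 2\pi i\,W(z)=J(e^{i\pi\tau}z)-J(e^{-i\pi\tau}z).\tag{9}$$

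### A.1 Proof of Proposition 1.

(i) We have $I^sg_\alpha*I^{s'}g_{\alpha'}=I^{s+s'}g_{\alpha+\alpha'}$. Merging two cells convolves the corresponding factors in (4), and summing over the labels that point to either cell adds their weights $\alpha_i/a$. This proves additivity. Merging all cells shows that (4) integrates to one. The remaining claims follow from (3) and Section 2.2.

(ii) Let $(D_0,\dots,D_m)$ have density proportional to $g_a(x_0)\prod_jx_j^{b_j-1}$ on the simplex. Given these variables, let $\mu$ be the stable random measure (the gamma measure if $\sigma=0$) with parameter $aP_0$, conditioned to have mass $D_0$. Conditioning on the cells that contain the $\xi_j$ shows that $\mu+\sum_{j=1}^mD_j\delta_{\xi_j}$ has densities (4).

A sample of size $M$ from $\mu/D_0$ has asymptotically $aD_0^{-\sigma}M^\sigma$ clusters if $\sigma>0$ (Pitman, 2003, Section 6.1), and $a\log M$ clusters if $\sigma=0$. Here $M\sim D_0N$, and the other atoms add at most $m$ clusters.

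(iii) The empirical measure of a sample of size $M$ from a species sampling prior converges weakly to $\tilde P$ almost surely. Its law is a finite mixture of laws of measures $\sum_j(n_j/M)\delta_{\xi_j}$, so it suffices to approximate these. Take $b_j=tn_j$ and let the integer $t$ tend to infinity. Then $D_0$, whose density is proportional to $g_a(x)(1-x)^{|b|-1}$, tends to $0$ in probability. The vector $(D_j/(1-D_0))_{j\ge1}$ is Dirichlet with parameter $b$ and tends to $(n_j/M)$. ∎

### A.2 Proof of Proposition 2.

Since $K_N=o(N)$, we have $\sum p_i=1$. Given the weights, $K_N\sim\sum_i(1-e^{-Np_i})$ almost surely (Karlin, 1967). Hence

$$\sum_i(1-e^{-tp_i})\sim St^\sigma\ell(t),\qquad t\to\infty.$$

Take disjoint sets $B_1,\dots,B_k$ of $P_0$-measure $\delta=1/(t^\sigma\ell(t))$. For $s_1,\dots,s_k>0$,

$$E\Big[e^{-t\sum_js_j\tilde P(B_j)}\,\Big|\,(p_i)\Big]=\prod_i\Big\{1-\delta\sum_j(1-e^{-ts_jp_i})\Big\}\to\exp\Big(-S\sum_js_j^\sigma\Big),$$

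because every factor is within $k\delta$ of one. Thus $(t\tilde P(B_j))_j$ converges in law to $(S^{1/\sigma}T_j)_j$, where the $T_j$ are independent copies of $T$, independent of $S$.

By (7), the vector with coordinates $(t\tilde P(B_j))^{-\sigma/\tau}$ has limiting density proportional to $\Psi(x)/(x_1\cdots x_k)$. On a fixed box and for large $t$, its density is obtained from an $n$-cell density by a power substitution and multiplication by the Jacobian. It is therefore Pfaffian, or Liouvillian, with complexity bounded independently of $t$ and of the box. ∎

### A.3 Proof of Proposition 3.

We use the finiteness theorem of Khovanskii (1991): the number of connected components of the zero set of a Pfaffian function on an open box is bounded in terms of the dimension and the complexity.

Fix a box $\Omega$ and nonnegative $f_j$ of complexity at most $L$ converging vaguely to $F$ on $\Omega$. Fix a nonprincipal ultrafilter on the indices. Limits in $j$, and the words "almost all $j$", refer to it.

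*Step 1. Zero sets.* Let $u_j\not\equiv0$ be Pfaffian on $\Omega$, of bounded complexity. We claim that every sub-box contains a cube on which $u_j$ has no zero for almost all $j$.

Place a grid of $M^k$ closed cubes in the sub-box, translated so that no vertex is a zero of any $u_j$. If a cube meets $\{u_j=0\}$, take a face of least dimension that meets this set. That face has positive dimension. Its relative interior contains a whole component of the zero set of $u_j$ restricted to the affine span of the face. There are $O(M^{k-1})$ such spans, each carrying a bounded number of components, and each face belongs to at most $2^k$ cubes. So only $O(M^{k-1})$ cubes meet the zero set, uniformly in $j$. For large $M$ some cube is free of zeros, and the same cube works for almost all $j$.

*Step 2. Limits.* Work in the ultraproduct of the fields of quotients of real analytic functions on $\Omega$. Start from $\mathbb R(x)$. Adjoin, one at a time, the finitely many sequences of coefficients in the definition of the $f_j$, and then the sequences of functions $h_1,\dots,h_e$. This gives differential fields

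$$\mathbb R(x)=\mathbb K_0\subset\dots\subset\mathbb K_s=\mathbb K,$$

each generated by one element over its predecessor, with $f=(f_j)\in\mathbb K$. Every element of $\mathbb K$ is a quotient of two Pfaffian sequences of bounded complexity. By Step 1, each nonzero $h\in\mathbb K$ has a dense open set of points near which $h_j$ is analytic and of constant sign for almost all $j$.

Let $D(h)$ be the open set of points near which the $h_j$ are analytic and bounded by a common constant for almost all $j$. Applying the sign property to $h$ and $h^2-1$ shows that $D(h)\cup D(1/h)$ is dense. Now apply it to $\partial_i^2h$. Since bounded convex or concave functions have locally bounded derivatives, $D(h)\cap D(\partial_ih)$ is dense in $D(h)$. Iterating, first and second derivatives are locally bounded on a dense open subset of $D(h)$. There $h^*=\lim h_j$ exists locally uniformly, and $\partial_ih^*=(\partial_ih)^*$.

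The function $(1/f)^*$ cannot vanish on an open set, since the $f_j$ have locally bounded mass. So $D(f)$ is dense, and vague convergence gives $f^*=F$ on a dense open set.

For (i), take finitely many values of $R$ at which the function in question has alternating strict signs, and choose $\Omega$ to contain all the points involved. After a small perturbation of these values and of $x'$, all these points lie in the set where $f^*=F$. Then $f_j(xR,x')-tf_j(R,x')$ has the same signs for almost all $j$, and Khovanskii's theorem bounds their number.

*Step 3. A valuation.* Let $\mathfrak F$ be a maximal filter of nonempty open subsets of $\Omega$. It contains every dense open set. If it contains a union of two open sets, it contains one of them. By Step 2,

$$\mathcal R=\{h\in\mathbb K:D(h)\in\mathfrak F\}$$

is a valuation ring of $\mathbb K$ that contains $\mathbb R(x)$ and is stable under every $\partial_i$.

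Send $h\in\mathcal R$ to the germ of $h^*$ along $\mathfrak F$. This ring homomorphism commutes with the derivations. If the germ is not zero, then $\{h^*\ne0\}\in\mathfrak F$, so $1/h\in\mathcal R$. Hence the kernel is the maximal ideal, which is therefore stable under the $\partial_i$.

It follows that the residue fields of the $\mathbb K_l$ form a chain of differential fields starting at $\mathbb R(x)$. Passing to residue fields does not increase transcendence degree. The last field contains the germ of $F$ and, by analyticity, a copy of the differential field generated by $F$. Adjoining $\sqrt{-1}$ proves (ii).

*Step 4. Quadratures.* In the Liouvillian case keep only the derivation in the relevant coordinate. Each nontrivial step is then $\mathbb K_l=\mathbb K_{l-1}(h)$ with $h'\in\mathbb K_{l-1}h+\mathbb K_{l-1}$. Extend the valuation to the algebraic closure of $\mathbb K$. In residue characteristic zero, a derivation that preserves the maximal ideal still preserves it, and the valuation ring, in any algebraic extension (Aschenbrenner, van den Dries and van der Hoeven, 2017, Lemma 4.4.2 and Proposition 6.2.1).

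Let $\mathbb L$ be the algebraic closure of $\mathbb K_{l-1}$, and suppose $h\notin\mathbb L$. There are two cases.

Suppose first that some $y=(h-\beta)/\gamma$, with $\beta,\gamma\in\mathbb L$, is a unit whose residue is transcendental over the residue field of $\mathbb L$. Write $y'=uy+v$ with $u,v\in\mathbb L$. The value of $uy+v$ is the minimum of the values of $u$ and $v$, so both lie in the valuation ring. The residue of $y$ therefore satisfies a first-order linear equation, and it generates the residue extension up to an algebraic one.

Suppose now that there is no such $y$. Call two elements equivalent if their ratio has residue one. If the value of $h-\beta$ lies in the value group of $\mathbb L$, then $h-\beta$ is equivalent to an element of $\mathbb L$. Any two elements $h-\beta$ with values outside that group are equivalent, since their difference lies in $\mathbb L$. So every nonzero element of $\mathbb L(h)$ is equivalent either to an element of $\mathbb L$, or to some $\gamma(h-\beta)^m$ with $m\neq0$ and the value of $h-\beta$ outside the group. The group is divisible, so an element of the second kind is not a unit. Hence the residue field does not grow.

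The residue fields of the algebraic closures thus form a chain of the kind required in (iii), once the other coordinates have been adjoined as constants. ∎

### A.4 Proof of Proposition 4.

Let $\Pi$ be the law of $S^{1/\tau}$. By (8), $\Psi(R,\varepsilon,\dots,\varepsilon)/\varepsilon^{(k-1)\tau}$ converges as $\varepsilon\to0$ to a positive multiple of

$$\phi(R)=\int u^{(k-1)\tau}\eta(uR)\,\Pi(du).$$

By Proposition 3(i), $\phi(xR)-t\phi(R)$ changes sign finitely often for all $x>1$ and $t>0$. Hence $\phi(xR)/\phi(R)$ has a limit as $R\to\infty$. The limit is multiplicative in $x$, and $\phi(R)/R$ decreases. So either it equals $x^{-\rho}$ for some real $\rho$, or it vanishes for every $x>1$.

Let $Q_R$ be the law of $\zeta=uR$ under the probability measure $u^{(k-1)\tau}\eta(uR)\Pi(du)/\phi(R)$.

*Case (a): the limit is $x^{-\rho}$.* Since $\phi(R)=O(R^{-(k-1)\tau})$, we have $c:=\rho-(k-1)\tau\ge0$. For every $x>0$,

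$$\int\frac{\eta(\zeta x)}{\eta(\zeta)}\,Q_R(d\zeta)=\frac{\phi(xR)}{\phi(R)}\to x^{-\rho}.$$

Using this relation at $x/2$, the last inequality in (8) shows that the $Q_R$ are tight on $[0,\infty)$ as $R\to\infty$, and that the integrand is uniformly integrable. Any subsequential limit $Q$ therefore satisfies $\int\eta(\zeta x)\eta(\zeta)^{-1}Q(d\zeta)=x^{-\rho}$. The integrand equals $x^\tau$ at $\zeta=0$, so letting $x\to\infty$ gives $Q(\{0\})=0$. Thus $\nu(d\zeta)=\zeta^{-\rho}Q(d\zeta)/\eta(\zeta)$ satisfies

$$\int(\zeta x)^\rho\eta(\zeta x)\,\nu(d\zeta)=1,\qquad x>0.$$

In logarithmic coordinates this is a convolution equation with a positive Schwartz kernel. In particular $\nu$ is tempered. The Fourier transform of the kernel has no zero, because the formula for stable moments gives

$$\int_0^\infty x^{s-1}\eta(x)\,dx=\frac\sigma\tau\,\frac{\Gamma(1+s/\tau)}{\Gamma(1+\sigma s/\tau)},\qquad\operatorname{Re}s=\rho>0.$$

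Hence $\nu$ is a multiple of $d\zeta/\zeta$. It follows that

$$\frac{R^{(k-1)\tau}\Psi(Rx)}{\phi(R)}=\int\frac{\eta(\zeta x_1)}{\eta(\zeta)}\prod_{i=2}^k\frac{\eta(\zeta x_i)}{\zeta^\tau}\,Q_R(d\zeta)$$

converges, locally boundedly, to a positive multiple of $G(x_1^\tau,\dots,x_k^\tau)$. So $G\in\mathcal C$.

*Case (b): the limit is zero.* Now $\phi$ decays faster than every power. Since $\phi(R)\ge C^{-1}R^{-(k-1)\tau}\Pi([1/R,2/R])$, all negative moments of $S$ are finite.

Under $Q_R$, give $A$ its original law tilted by $Ae^{-\zeta A}$, conditionally on $\zeta$. By (7), $\Lambda(R)=\phi(R)/R$ is a Laplace transform, and $uA=\zeta A/R$ has mean $m=-\Lambda'/\Lambda$ and variance $-m'$. From $\Lambda(2R)/\Lambda(R)\ge e^{-Rm(R)}$ we get $Rm(R)\to\infty$. Therefore the squared coefficient of variation $(1/m)'$ has lower limit zero. Along a suitable sequence $R\to\infty$,

$$\frac{\zeta A}{Rm}\to1\quad\text{in probability}.$$

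The function $E[\zeta A\mid\zeta]=1-\zeta\eta'(\zeta)/\eta(\zeta)$ is bounded on bounded sets, while $\zeta A\to\infty$ in probability. By Markov's inequality, $\zeta\to\infty$ in probability. Consequently $A\to A_0$ and $v=\zeta/(Rm)\to1/A_0$ in probability.

As $\varepsilon\to0$, suitable multiples of $\Psi(x_1/m,\,R+\varepsilon x_2,\,\varepsilon x_3,\dots,\varepsilon x_k)$ converge to

$$(x_3\cdots x_k)^\tau\int v^{-\tau}\eta(vx_1)\,dQ_R .$$

By (8), these functions converge along our sequence to a multiple of $(x_3\cdots x_k)^\tau\eta(x_1/A_0)$. Both convergences are locally bounded. Hence $W(z_1)$ belongs to $\mathcal C$, and to $\mathcal C^0$ if $\Psi$ does. ∎

### A.5 Proof of Proposition 5.

Analytic continuation and rescaling of the variables preserve 1-reducibility. Moreover, finitely many 1-reducible germs at a point generate a 1-reducible field. To see this, embed their chains and the field they generate in a common differential field, which is possible in characteristic zero, and take successive composita. The same holds for solvability by quadratures.

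For Picard–Vessiot theory with one or several derivations we refer to Kolchin (1973, Chapter VI).

**Lemma.** *Let $\mathbb F/\mathbb B$ be a Picard–Vessiot extension with constants $\mathbb C$, where $\mathbb C(z)\subset\mathbb B$. If $\mathbb F$ is 1-reducible, then every simple quotient of the Lie algebra of the Galois group is $\mathfrak{sl}_2$.*

*Proof.* Adjoin $\mathbb B$, and the algebraic closure of the constants of $T_s$, to each field in (5). The extensions $\mathbb FT_l/T_l$ are Picard–Vessiot. Their groups form a decreasing chain from the original group, with constants extended, to the trivial group. Their dimensions are $\operatorname{tr.deg}(\mathbb FT_l/T_l)$, so they drop by at most one at each step. Projecting the Lie algebras to a simple quotient shows that this quotient has a subalgebra of codimension one. The only such simple Lie algebra is $\mathfrak{sl}_2$. ∎

We shall construct, from the branches of $G$, an extension that violates the Lemma. Put $d=k-2\ge4$.

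*Step 1. The last two factors.* Let $h_A$ be the density of $A$, and set $\chi(s)=s^{1/2}(A_0+s)h_A(A_0+s)$. Since the minimum of $A$ as a function of $\varphi$ is nondegenerate, $\chi$ is holomorphic near $0$ and $\chi(0)>0$.

Write $W(z)=\sum w_lz^l$. Integrating (7) against $e^{-Zx}dx/x$ gives

$$\frac\sigma\tau E\frac{A}{Z+A}=\sum_{l\ge1}w_l\Gamma(l\tau)Z^{-l\tau},$$

and the series converges for $|Z|>A_0$ by Stirling's formula. By Stieltjes inversion, $\xi h_A(\xi)$ is, for $\xi>A_0$, a convergent power series in $\xi^{-\tau}$ without constant term. So $\chi$ is also holomorphic in $\operatorname{Re}s>0$, where $s^{-1/2}\chi(s)=O(|s|^{-\tau})$ at infinity. For $\zeta>0$,

$$\eta(\zeta x)=\frac\sigma\tau\,\zeta x^{1/2}e^{-A_0\zeta x}\int_0^\infty e^{-\zeta s}s^{-1/2}\chi(s/x)\,ds .$$

This follows from (7) for $x>0$, and by continuation for $\operatorname{Re}x>0$.

Write the last two arguments of $G$ as $x_+^\tau$ and $x_-^\tau$, and put $Z=A_0(x_++x_-)$. Then

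$$Y(\zeta):=\eta(\zeta x_+)\eta(\zeta x_-)=\zeta^2\int_0^\infty e^{-\zeta(Z+s)}\beta(s)\,ds,\tag{10}$$

where

$$\beta(s)=\frac{\sigma^2}{\tau^2}\,x_+^{1/2}x_-^{1/2}\int_0^1\frac{\chi(su/x_+)\,\chi(s(1-u)/x_-)}{\sqrt{u(1-u)}}\,du .$$

Note that $\beta(s)=O(s^{1-2\tau})$ as $s\to+\infty$.

Fix $\varrho>2+2^{1/\tau}$. Choose $x_\pm$ complex conjugate, with $Z=1$ and with modulus so large that $\beta$ is holomorphic in $|s|<\varrho+1$. At this point $\beta(0)>0$, $Y\ge0$, and $Y(\zeta)\sim\beta(0)\zeta e^{-\zeta}$ as $\zeta\to\infty$.

From now on $z=(z_1,\dots,z_d)$. All functions also depend holomorphically on the last two variables near the chosen point, and we omit these from the notation.

*Step 2. A function with one singular point on a polydisc.* Let $b=c+2$, $r=(dA_0)^{-\tau}$ and $z^*=(r,\dots,r)$. For small $z$ define

$$H(z)=\int_0^\infty\zeta^{c-1}Y(\zeta)\prod_{i=1}^dJ(\zeta^\tau z_i)\,d\zeta=\int_0^\infty\beta(s)(Z+s)^{-b}H^0\big((Z+s)^{-\tau}z\big)\,ds .$$

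Here $H^0(z)=\int_0^\infty\zeta^{b-1}e^{-\zeta}\prod_iJ(\zeta^\tau z_i)\,d\zeta$. Inserting (9) and integrating out the sum of the $d+1$ variables gives

$$H^0(z)=\Gamma(b+d)\int t_0^{b-1}\Big(1-\sum_{i=1}^dz_it_i^\sigma t_0^\tau\Big)^{-b-d}dt,$$

the integral being over the simplex $t_0+\dots+t_d=1$. The maximum of $r\sum_it_i^\sigma t_0^\tau$ is one, and it is attained only at $t_0=\tau$, $t_i=\sigma/d$. Hence $H$ is holomorphic near

- every point of the closed polydisc $\{|z_i|\le r\}$ other than $z^*$;
- every point $xz^*$ with $x\in\mathbb C\setminus[1,\infty)$.

Integrating (9) over a unit interval that starts at the maximum point of the integrand gives $J(\zeta^\tau r)\ge e^{\zeta/d-1}$. By monotone convergence,

$$H(xz^*)\to\infty\quad\text{as }x\uparrow1.\tag{11}$$

For $j\in\mathbb Z^d$ write $\omega^jz=(\omega^{j_1}z_1,\dots,\omega^{j_d}z_d)$ and $H_j(z)=H(\omega^jz)$. Sums over $\epsilon$ will range over $\{0,1\}^d$, and $|\epsilon|=\sum\epsilon_i$. By (9),

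$$(2\pi i)^dG(z)=(-1)^d\sum_\epsilon(-1)^{|\epsilon|}H_\epsilon(e^{-i\pi\tau}z)=\sum_\epsilon(-1)^{|\epsilon|}H_{-\epsilon}(e^{i\pi\tau}z).\tag{12}$$

*Step 3. Monodromy.* Let $\gamma_0$ be the loop in the line $\mathbb Cz^*$ that goes from $0$ towards $z^*$, turns around it counterclockwise on a small circle, and returns. Let $\mathcal O$ be the space of functions holomorphic for $|z_i|<2r$, and put $\lambda=(-1)^de^{-2\pi ib}$. We claim that continuation along $\gamma_0$ takes $H$ to $H+V$, where

$$V=\lambda\sum_\epsilon(-1)^{|\epsilon|}H_{-\epsilon}-\sum_\epsilon(-1)^{|\epsilon|}H_\epsilon+U,\qquad U\in\mathcal O.\tag{13}$$

Let $y$ be near $x_0z^*$, where $x_0>1$ is close to one, and put $X_i=y_i^{1/\tau}$. By (7), with independent copies $A_1,\dots,A_d$ of $A$,

$$\Phi(y;p):=\int_0^\infty\zeta^{b-1}e^{-p\zeta}\prod_iW(\zeta^\tau y_i)\,d\zeta=\frac{\sigma^d}{\tau^d}\,\Gamma(b+d)\,E\frac{\prod_iA_iX_i}{(p+\sum_iA_iX_i)^{b+d}} .$$

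Thus $\Phi$ is holomorphic near $(x_0z^*,p)$ whenever $p\notin(-\infty,-x_0^{1/\tau}]$. By (10) and homogeneity, the continuation of $G$ along $\theta\mapsto e^{i\tau\theta}y$, $|\theta|<\pi$, is

$$G(e^{i\tau\theta}y)=e^{-ib\theta}\int_0^\infty\beta(s)\,\Phi\big(y;e^{-i\theta}(Z+s)\big)\,ds .$$

Replace the path by the segment $[0,\varrho e^{i\theta}]$, the circular arc from $\varrho e^{i\theta}$ to $\varrho$, and the ray $[\varrho,\infty)$. No singularity is crossed: for $Z=1$, the argument of $e^{-i\theta}(Z+s)$ stays between $0$ and $-\theta$.

On the arc and the ray,

$$e^{-ib\theta}\Phi\big(y;e^{-i\theta}(Z+s)\big)=(Z+s)^{-b}\,\Phi\big(e^{i\tau\theta}(Z+s)^{-\tau}y;1\big).$$

The function $\Phi(\cdot\,;1)$ is a combination of rotations of $H^0$, so it is holomorphic for $|z_i|<r$. By the choice of $\varrho$, these two pieces contribute an element of $\mathcal O$.

On the segment, $e^{-i\theta}(Z+s)=e^{-i\theta}Z+|s|$. This avoids the cut even at $\theta=\pm\pi$, because $x_0>1$. So $G$ continues up to $\theta=\pm\pi$, giving germs $G^\pm(y)$. The two segments then coincide, and $\beta$ is single valued in the disc. Therefore

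$$e^{i\pi b}G^+-e^{-i\pi b}G^-\in\mathcal O .\tag{14}$$

For $x_0$ close to one, Step 2 shows that (12) remains valid along this continuation. As $\theta\uparrow\pi$, the term $\epsilon=0$ of its first sum reaches the cut of $H$ from below, and the other terms are regular. As $\theta\downarrow-\pi$, the term $\epsilon=0$ of its second sum reaches the cut from above, and the other terms are regular. So $H$ continues across the cut from below and from above, with values $H^-$ and $H^+$ respectively, and (14) reads

$$H^-+\sum_{\epsilon\ne0}(-1)^{|\epsilon|}H_\epsilon=\lambda H^++\lambda\sum_{\epsilon\ne0}(-1)^{|\epsilon|}H_{-\epsilon}+U .$$

Returning to $0$ above the cut gives (13).

*Step 4. A group of reflections.* For $j\in\{0,1\}^d$ put $V_j(z)=V(\omega^jz)$, and let $M_j$ denote continuation along $\omega^{-j}\gamma_0$. Then $M_jH_j=H_j+V_j$. Also, $M_j$ fixes $\mathcal O$ and each of the finitely many relevant $H_{j'}$ with $\omega^{j'}\ne\omega^j$, provided the circle is small.

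Since $\sigma\ne1/2$, the numbers $\omega^{-1},1,\omega$ are distinct. This is the only use of that assumption. For $i,j\in\{0,1\}^d$, ordered coordinatewise, (13) now gives

$$M_jV_i=V_i+c_{ij}V_j,\qquad c_{ij}=\begin{cases}\lambda-1,&i=j,\\-(-1)^{|j|-|i|},&i<j,\\ \lambda(-1)^{|i|-|j|},&i>j,\\0,&i,j\text{ incomparable.}\end{cases}\tag{15}$$

Let $e_1,\dots,e_d$ be the unit vectors. We have $V\ne0$, because by (11) the term $H_{e_1}$ of (13) is unbounded on the segment from $0$ to $\omega^{-e_1}z^*$, while all other terms are regular there.

Suppose that $G$ is 1-reducible. By (12), so is $\tilde G=\sum_\epsilon(-1)^{|\epsilon|}H_\epsilon$. Hence so are $V=M_0\tilde G-\tilde G$ and all the $V_j$.

Let $\mathcal I\subset\{0,1\}^d$ be a set whose comparability graph is connected and whose matrix $(c_{ij})$ is invertible. By (15), no nontrivial combination of the $V_j$, $j\in\mathcal I$, is fixed by all $M_j$, $j\in\mathcal I$. So these $V_j$ are linearly independent. The group $\mathcal M$ generated by these $M_j$ acts irreducibly on their span: a nonzero invariant subspace contains some $V_j$, and then all of them by connectedness.

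Let $\mathbb F$ be the differential field generated by these $V_j$ over the rational functions. The group $\mathcal M$ acts on it by differential automorphisms. Choose an invertible matrix $\mathcal W$ whose rows are $(V_j)_{j\in\mathcal I}$ and suitable partial derivatives of this vector. The matrices $(\partial_i\mathcal W)\mathcal W^{-1}$ are fixed by $\mathcal M$. Thus $\mathbb F$ is a Picard–Vessiot extension of the fixed field of $\mathcal M$, and its Galois group is the Zariski closure $\mathcal G$ of $\mathcal M$. By the Lemma, all simple quotients of the Lie algebra of $\mathcal G$ are $\mathfrak{sl}_2$. We choose $\mathcal I$ so as to contradict this. Recall that $|\lambda|=1$.

*Case $\lambda=1$.* Take $\mathcal I=\{e_1,\ e_1+e_2,\ e_2,\ e_2+e_3\}$. The graph is a path. The matrix is tridiagonal with zero diagonal and nonzero adjacent entries, so it is invertible. Each $M_j-1$ is nilpotent of rank one. Hence $\mathcal G$ is a connected irreducible subgroup of $SL_4$, and its Lie algebra is semisimple and contains a nilpotent element of rank one. But an irreducible four-dimensional representation of a sum of copies of $\mathfrak{sl}_2$ is $\mathrm{Sym}^3\mathbb C^2$ or $\mathbb C^2\otimes\mathbb C^2$. In both, nonzero nilpotent elements have rank at least two. This is a contradiction.

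*Case $\lambda\ne1$.* Let $\mathcal I$ consist of $0$ and the six vectors $e_i+e_l$, $1\le i<l\le4$. The graph is a star with six leaves, and the determinant is $(\lambda-1)^5(\lambda^2+4\lambda+1)\ne0$. The six operators attached to the leaves commute. Let $g$ be $M_0$ times their product.

By (15), $g$ acts as $\lambda$ on the five-dimensional space of differences of leaf vectors. On the plane spanned by $V_0$ and the sum of the leaf vectors, it acts by

$$\begin{pmatrix}\lambda&6\lambda\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1&\lambda\end{pmatrix},$$

which has trace $-4\lambda$ and determinant $\lambda^2$. So the moduli of the eigenvalues of $g$ are

$$2+\sqrt3,\quad2-\sqrt3,\quad1,\ 1,\ 1,\ 1,\ 1.\tag{16}$$

Since $7$ is prime, Clifford's theorem leaves three possibilities for the identity component $\mathcal G^0$.

1. It acts by scalars. Then some power of $g$ is scalar, contrary to (16).
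2. It has seven distinct weight lines, which $\mathcal M$ permutes transitively. Since $M_j-1$ has rank one, $M_j$ induces the identity or a transposition. The six commuting generators induce at most three distinct transpositions. Together with $M_0$ this makes at most four, and four transpositions cannot act transitively on seven points.
3. It acts irreducibly. Then its derived Lie algebra is $\mathfrak{sl}_2$ acting on $\mathrm{Sym}^6\mathbb C^2$. The group $\mathcal G$ normalizes this algebra, so it lies in $\mathbb C^*\cdot\mathrm{Sym}^6SL_2$. The eigenvalues of $g$ then form a geometric progression, contrary to (16).

All cases are impossible, so $G$ is not 1-reducible. ∎

### A.6 Proof of Proposition 6.

*Irrational $\sigma$.* We use the following refinement of Maillet's theorem (Ramis and Sibuya, 1989; Sibuya, 1990, Appendix 2). If a divergent power series $\sum b_ls^l$ satisfies an algebraic differential equation, then its exact Gevrey order, $\limsup\log|b_l|/(l\log l)$, is the reciprocal of a slope of a Newton polygon, and hence rational.

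If $W$ is 1-reducible, it satisfies an algebraic differential equation. By (9) and telescoping, so does $J(\omega^jz)-J(z)$ for every integer $j$. Choose $j$ with $\omega^j=e^{i\vartheta}$, $0<\vartheta<\sigma$. Then $J(-e^{i\vartheta}s^{-\sigma})-J(-s^{-\sigma})$ also satisfies such an equation. By Watson's lemma, as $s\to0$ in a sector around the positive axis, this function has the asymptotic expansion

$$\frac1\sigma\sum_{l\ge1}(-1)^{l-1}\big(e^{-il\vartheta/\sigma}-1\big)\frac{\Gamma(l/\sigma)}{(l-1)!}\,s^l .$$

The expansion can be differentiated termwise, so it satisfies the same equation. Since $e^{-il\vartheta/\sigma}-1$ does not tend to zero, its exact Gevrey order is $1/\sigma-1$. This is irrational, a contradiction.

*Rational $\sigma$.* Let $\sigma=p/q$ in lowest terms, with $q\ge3$. Put $w=z^q$ and $\Theta=w\,d/dw$. By (2) and the multiplication formula for the gamma function, $W$ is annihilated by

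$$\prod_{j=1}^{q-1}\Big(\Theta-\frac jq\Big)-Cw\prod_{j=1}^{p-1}\Big(\Theta+\frac jp\Big)\tag{17}$$

for some $C\ne0$. The rotations of $W$ by $q$-th roots of unity span its solution space, since (2) has nonzero coefficients in every nonzero residue class modulo $q$. So the Picard–Vessiot field of (17) over $\mathbb C(z)$ is 1-reducible, or solvable by quadratures, whenever $W$ is.

We use results of Katz (1990, Sections 3.2 and 3.5 and Theorem 3.6) on operators $\prod_{i=1}^N(\Theta-a_i)-Cw\prod_{j=1}^M(\Theta-b_j)$ with $M<N$. Suppose that no $a_i-b_j$ is an integer, and that the multiset of the $a_i$ modulo $\mathbb Z$ is not invariant under translation by $1/e$ for any integer $e\ge2$. Then the differential module depends on the $a_i$ and $b_j$ only modulo $\mathbb Z$, and the identity component of its Galois group acts irreducibly. The derived group of this component is $SL_N$ if $N-M$ is odd. Otherwise it is $SL_N$, $Sp_N$ or $SO_N$, apart from exceptions with $N-M=6$ and $N\in\{7,8,9\}$.

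These hypotheses hold for (17): $p$ and $q$ are coprime, and an integer $e$ as above would divide both $q$ and $q-1$. The identity component is unchanged on passing from $\mathbb C(w)$ to $\mathbb C(z)$. It acts irreducibly in dimension $q-1\ge2$, so it is not solvable. By the Picard–Vessiot criterion for Liouvillian extensions (Kolchin, 1973, Chapter VI), applied after extending the constants as in the Lemma, $W$ is not solvable by quadratures.

Now let $q\ge4$. If $q-p$ is odd, the derived group is $SL_{q-1}$. If $q-p$ is even, then $q$ is odd, and the only exceptional case left is $(p,q)=(3,9)$, which is not in lowest terms. So the derived Lie algebra is simple and different from $\mathfrak{sl}_2$, unless $q=5$, $p\in\{1,3\}$ and the group is $SO_4$.

In these last two cases, shift the parameters by integers and conjugate by $w^{1/2}$. This turns (17) into

$$\Big(\Theta^2-\frac1{100}\Big)\Big(\Theta^2-\frac9{100}\Big)-Cw^{1/2}Q(\Theta)w^{1/2},\qquad Q(\Theta)=1\ \text{ or }\ \Theta^2-\frac19 .$$

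This operator is formally self-adjoint with respect to $dw/w$. Its Lagrange concomitant is an invariant nondegenerate alternating form on the solution space, which excludes $SO_4$. By the Lemma, $W$ is not 1-reducible when $q\ge4$. ∎
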